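# The Khatri–Rao subspace criterion can identify N² − 4 sources, and no more, with N ≥ 17 sensors

Claude

*Autonomous unpublished manuscript*

**Keywords:** Khatri–Rao subspace; quasi-stationary signals; blind identification; identifiability

## Abstract

With $N$ sensors and $K$ quasi-stationary sources, the Khatri–Rao (KR) subspace criterion identifies every complex mixing matrix of full Kruskal rank when $K\le 2N-2$, and almost every one when $K\le (N-1)^2$. This paper determines how much further the criterion can go, assuming exact local covariances and a KR subspace of dimension $K$. For $N\ge17$, an identifiable complex mixing matrix exists if and only if $K\le N^2-4$. We also obtain a guarantee that is uniform over source directions. For $N\ge4$, there is a closed analytic array manifold on which every set of $K$ distinct directions is identifiable if and only if $K\le 2\lfloor (N^2-5)/2\rfloor$. This manifold can be arbitrarily close to that of the uniform linear array, and the criterion does not need to know it. The matrices are specially constructed. This is unavoidable, since identifiable matrices form a null set once $K>(N-1)^2+1$.

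## 1. Introduction

The subject of this paper is the number of quasi-stationary sources whose mixture can be identified blindly. The data are local covariance matrices

$$\mathbf R_m=\mathbf A\mathbf D_m\mathbf A^H,\qquad m=1,\dots,M,\tag{1}$$

where the mixing matrix $\mathbf A\in\mathbb C^{N\times K}$ and the diagonal matrices $\mathbf D_m$ are unknown. Lee, Ma, Fu, Chan and Chi [1] proposed to find the columns of $\mathbf A$ one at a time, as the vectors $\mathbf a$ for which $\mathbf a^*\otimes\mathbf a$ lies in the span of the vectorized data. Their Theorem 1 shows that this Khatri–Rao (KR) subspace criterion succeeds for all $\mathbf A$ of full Kruskal rank precisely when $K\le2N-2$. The obstruction at $K=2N-1$ is a uniform linear array (ULA).

Two lines of work handle more sources. The first concerns generic matrices. The criterion is a Hermitian version of a uniqueness condition for parallel factor analysis [2], and Domanov and De Lathauwer [3] proved generic uniqueness for $K\le(N-1)^2$ using the trisecant lemma. Wang and Seigal [4] treated the real symmetric analogue, including some special matrices. The real trisecant theorem of Ranestad, Seigal and Wang [5, Theorem 1.6] implies that the criterion fails almost surely when $K>(N-1)^2+1$. Polynomial-time recovery of generic rank-one matrices from their span is studied in [6,7], within the generic range.

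The second line designs the array. Nested arrays [8], for instance, resolve on the order of $N^2/2$ sources by searching over a known array manifold.

We show that suitable mixtures take the fully blind criterion past the generic bound, and we find where this ends. For $N\ge17$, the largest identifiable number of sources is exactly $N^2-4$ (Theorem 1). If success is required for all distinct directions on a closed analytic array manifold, then for $N\ge4$ the largest number is exactly $N^2-5$ for odd $N$ and $N^2-6$ for even $N$ (Theorem 2). A subspace of dimension above $(N-1)^2+1$ always contains infinitely many non-proportional complex rank-one matrices [7]. Our constructions ensure that only the desired ones are Hermitian.

Several ingredients are borrowed. The two shifted subarrays are those of ESPRIT [9]. The curves are built by the small-perturbation method of Hilbert and Brusotti; see [10]. Counting the components of an intersection of three quadrics through its determinantal curve has a precedent in [11].

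Section 2 recalls the model, and Section 3 states the two theorems. Sections 4 and 5 give the constructions, Section 6 works out a four-sensor example, and Section 7 concludes. The converse statements and one interpolation lemma are proved in the appendices.

*Notation:* The symbols $\otimes$, $\odot$ and $\mathcal R(\cdot)$ denote the Kronecker product, the KR product and the range, and $j=\sqrt{-1}$. Vector entries are indexed from $0$. Throughout,

$$n=N-2,\qquad \mathbf b(z)=[1,z,\dots,z^{N-1}]^T,\qquad \boldsymbol\beta(z)=[1,z,\dots,z^{n}]^T .$$

We write $V_k$ for the complex span of the monomials $z^i\bar z^l$ with $0\le i,l\le k$. An element of $V_k$ is *real* if it is real-valued, that is, if its coefficient matrix is Hermitian. A space of functions *interpolates* on a finite set if it attains arbitrary values there.

## 2. Background

### 2.1. Signal model and KR subspace

We use the model of [1]. The sources are independent and have zero mean, their powers are constant within each of $M$ frames, and the noise covariance has been removed. This gives (1) with $\mathbf D_m=\mathrm{Diag}(\mathbf d_m)$. As in [1], we assume that $\boldsymbol\Psi=[\mathbf d_1,\dots,\mathbf d_M]^T$ has full column rank. Since

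$$[\mathrm{vec}(\mathbf R_1),\dots,\mathrm{vec}(\mathbf R_M)]=(\mathbf A^*\odot\mathbf A)\boldsymbol\Psi^T,$$

the data determine the KR subspace $\mathcal R(\mathbf A^*\odot\mathbf A)$.

### 2.2. Algebraic curves

Treating $z$ and $\bar z$ as independent variables identifies $V_k$ with the forms of bidegree $(k,k)$ on $\mathbb P^1\times\mathbb P^1$. Every nonempty open set of real elements is Zariski dense in $V_k$. Hence a small real perturbation suffices to achieve any generic property. Besides Bertini's theorems, we use two published results.

**Fact 1** (Tyomkin [12]). *The irreducible nodal curves on $\mathbb P^1\times\mathbb P^1$ with a given bidegree and a given number of nodes form an irreducible variety, if any exist.*

**Fact 2** (uniform position theorem [13, Ch. III]). *Let $C$ be an irreducible, possibly singular, complex projective curve, and fix a linear system on $C$. Subsets of equal size of a general hyperplane section of $C$ impose the same number of conditions on that system.*

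## 3. Identifiability limits of the KR subspace criterion

The criterion of [1] is

$$\text{find }\ \mathbf a\in\mathbb C^N\quad\text{such that}\quad\mathbf a^*\otimes\mathbf a\in\mathcal R(\mathbf A^*\odot\mathbf A).\tag{2}$$

Equivalently, $\mathbf a\mathbf a^H$ must lie in the real span of the matrices $\mathbf a_k\mathbf a_k^H$.

We call $\mathbf A$ *identifiable* if the KR subspace has dimension $K$ and every solution of (2) is a multiple of a column of $\mathbf A$. The dimension requirement is part of the formulation in [1], where it holds automatically. Identifiability is preserved by deleting columns and by left multiplication with an invertible matrix.

**Theorem 1.** *Let $N\ge17$. An identifiable $\mathbf A\in\mathbb C^{N\times K}$ of full Kruskal rank exists if and only if*

$$K\le N^2-4 .$$

*The condition is necessary for every $N\ge3$, with or without full Kruskal rank.*

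Sufficiency is proved in Section 4, and necessity in Appendix A.

Theorem 1 chooses all the columns jointly. An array designer, however, does not control the source directions. Define an *array manifold* to be a real-analytic, $2\pi$-periodic map $\mathbf a:\mathbb R\to\mathbb C^N\setminus\{\mathbf 0\}$ whose values at distinct $\theta\in[0,2\pi)$ are not collinear.

**Theorem 2.** *Let $N\ge4$ and $L=\lfloor(N^2-5)/2\rfloor$. There is an array manifold for which $[\mathbf a(\theta_1),\dots,\mathbf a(\theta_K)]$ is identifiable for all distinct $\theta_1,\dots,\theta_K\in[0,2\pi)$ if and only if*

$$K\le 2L .$$

*For any $\eta>0$, one may take $\mathbf a(\theta)=\mathbf b(z(\theta))$ with $|z(\theta)-e^{j\theta}|<\eta$ for all $\theta$.*

Sufficiency is proved in Section 5, and necessity in Appendix B.

The ULA $\mathbf b(e^{j\theta})$ is the example that limits [1] to $2N-2$ sources. By Theorem 2, an arbitrarily small deformation of it raises the worst-case guarantee to at least $N^2-6$. The guarantee survives any unknown invertible gain or coupling matrix.

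## 4. Identifying N² − 4 sources

The plan is to find four Hermitian forms whose common zeros, up to scaling, are exactly $N^2-4$ vectors with linearly independent outer products. Every solution of (2) is annihilated by the same four forms, so these vectors form an identifiable matrix.

### 4.1. Four equations that define a curve

For $\mathbf x\in\mathbb C^N$, put $\mathbf u=[x_0,\dots,x_n]^T$ and $\mathbf v=[x_1,\dots,x_{n+1}]^T$. For a Hermitian matrix $\mathbf P$ of order $n+1$, define

$$\mathbf G_{\mathbf P}(\mathbf x)=[\mathbf u\ \ \mathbf v]^H\mathbf P[\mathbf u\ \ \mathbf v],\qquad p(z)=\boldsymbol\beta(z)^H\mathbf P\boldsymbol\beta(z)\in V_n .$$

The $2\times2$ Hermitian matrix $\mathbf G_{\mathbf P}(\mathbf x)$ amounts to four Hermitian forms in $\mathbf x$.

**Lemma 1.** *Let $\mathbf P$ be nonsingular with exactly one negative eigenvalue. Up to scaling, the nonzero solutions of $\mathbf G_{\mathbf P}(\mathbf x)=\mathbf 0$ are the vectors $\mathbf b(z)$ with $p(z)=0$, together with $[0,\dots,0,1]^T$ if $P_{nn}=0$.*

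*Proof.* The form $\mathbf P$ vanishes identically on the span of $\mathbf u$ and $\mathbf v$. By the signature assumption, this span has dimension at most one. If $\mathbf u\ne\mathbf 0$, then $\mathbf v=z\mathbf u$ for some $z$. Hence $\mathbf x$ is a multiple of $\mathbf b(z)$, and the equations reduce to $p(z)=0$. If $\mathbf u=\mathbf 0$, they reduce to $P_{nn}=0$. □

We call a real $p\in V_n$ *admissible* if its matrix $\mathbf P$ is nonsingular, has exactly one negative eigenvalue, and satisfies $P_{nn}>0$. This is an open condition, and it makes the zero set of $p$ in $\mathbb C$ compact.

### 4.2. Reducing the curve to finitely many points

**Proposition 1.** *Let $N\ge4$ and let $p$ be admissible. Suppose that the zero set of $p$ in $\mathbb C$ consists of a compact curve $O$, on which $\nabla p\ne0$, and a finite set $Y_2$ of nondegenerate local minima. Let $h\in V_N$ be real. Assume that:*

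1. *$h\le0$ on $O$, and the zeros of $h|_O$ form a finite set $Y_1$ of nondegenerate maxima;*
2. *$h>0$ on $Y_2$;*
3. *$V_{N-1}$ interpolates on $Y=Y_1\cup Y_2$, and $V_n$ interpolates on $Y_2$.*

*Then there is an identifiable $N\times|Y|$ matrix of full Kruskal rank.*

*Proof.* Put $\mathbf w=[-z,1]^T$. Products of elements of $V_1$ and $V_{N-1}$ span $V_N$. We can therefore choose a $2\times2$ Hermitian matrix $\boldsymbol\Delta_h(\mathbf x)$, linear in $\mathbf x\mathbf x^H$ and in the real polynomial $h$, such that

$$\mathbf w^H\boldsymbol\Delta_h(\mathbf b(z))\mathbf w=h(z).$$

Let $p_1\in V_n$ be real, with matrix $\mathbf P_1$. For small $\varepsilon=\nu^2>0$, set $\mathbf P_\varepsilon=\mathbf P+\varepsilon\mathbf P_1$ and consider the four Hermitian equations

$$\mathbf G_{\mathbf P_\varepsilon}(\mathbf x)=\varepsilon^2\boldsymbol\Delta_h(\mathbf x).\tag{3}$$

We treat $(p_1,h)$ as parameters ranging over a bounded set.

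*Coordinates.* By Lemma 1 and compactness, the projective solutions of (3) approach $\mathbf b(O\cup Y_2)$ as $\varepsilon\to0$. Normalize $x_0=1$, and use the coordinates $z=x_1$ and $\mathbf e=\mathbf v-z\mathbf u$, where $e_0=0$. With $\mathbf S$ the downward shift matrix,

$$\mathbf u=\boldsymbol\beta(z)+\mathbf T_z\mathbf e,\qquad \mathbf T_z=(\mathbf I-z\mathbf S)^{-1}\mathbf S .$$

Replacing $[\mathbf u\ \ \mathbf v]$ by $[\mathbf u\ \ \mathbf e]$ turns (3) into

$$\mathbf u^H\mathbf P_\varepsilon\mathbf u=O(\varepsilon^2),\qquad \mathbf u^H\mathbf P_\varepsilon\mathbf e=O(\varepsilon^2),\qquad \mathbf e^H\mathbf P_\varepsilon\mathbf e=\varepsilon^2\big(h(z)+O(\|\mathbf e\|)\big).$$

For $p(z)=0$, let $E_z=\{\mathbf f: f_0=0,\ \boldsymbol\beta(z)^H\mathbf P\mathbf f=0\}$. This space complements the isotropic vector $\boldsymbol\beta(z)$ inside its own $\mathbf P$-orthogonal complement. Hence $\dim E_z=n-1$, and $\mathbf P$ is positive definite on $E_z$. By compactness there are constants $C,C'>0$ such that, near $\mathbf b(O\cup Y_2)$,

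$$\mathbf e^H\mathbf P_\varepsilon\mathbf e+C|\mathbf u^H\mathbf P_\varepsilon\mathbf e|^2\ge C'\|\mathbf e\|^2.$$

Every solution thus has $\mathbf e=\varepsilon\mathbf f$ with $\mathbf f$ bounded. Writing $\lambda_z(\mathbf f)=\boldsymbol\beta(z)^H\mathbf P\mathbf T_z\mathbf f$, we obtain

$$p(z)+\varepsilon\big(p_1(z)+2\,\mathrm{Re}\,\lambda_z(\mathbf f)\big)+O(\varepsilon^2)=0,\tag{4a}$$

$$\boldsymbol\beta(z)^H\mathbf P\mathbf f+O(\varepsilon)=0,\tag{4b}$$

$$\mathbf f^H\mathbf P\mathbf f-h(z)+O(\varepsilon)=0.\tag{4c}$$

All the remainders are polynomials in $\varepsilon$, the real coordinates and the parameters.

*Near $O$.* At $\varepsilon=0$, equations (4a) and (4b) are regular constraints defining the manifold $\{z\in O,\ \mathbf f\in E_z\}$. On this manifold the left side of (4c) is nonnegative. Its zeros are the points $(y,\mathbf 0)$ with $y\in Y_1$, and they are nondegenerate minima.

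*Near $y\in Y_2$.* By (4a), $z=y+\nu\zeta$ with $\zeta$ bounded. At $\nu=0$, equations (4b) and (4c) are regular constraints. They say that $\mathbf f$ lies on the sphere $\mathbf f^H\mathbf P\mathbf f=h(y)$ in $E_y$. The left side of (4a), divided by $\varepsilon$, extends smoothly to $\nu=0$ as

$$H_y(\zeta)+p_1(y)+2\,\mathrm{Re}\,\lambda_y(\mathbf f),\tag{5}$$

where $H_y$ is the positive definite quadratic part of $p$ at $y$.

We claim that $\lambda_y$ is nonzero on $E_y$. The vectors $\mathbf T_y^k\boldsymbol\beta(y)=\boldsymbol\beta^{(k)}(y)/k!$, $0\le k\le n$, form a basis, and for $k\ge1$ their first entry is zero. Since $p$ and $\partial p/\partial z$ vanish at $y$, the functional $\boldsymbol\beta(y)^H\mathbf P$ annihilates those with $k=0,1$. If $\lambda_y$ vanished on $E_y$, induction would show that this functional annihilates all of them. This contradicts the nonsingularity of $\mathbf P$.

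Consequently, (5) has a unique and nondegenerate minimizer on the product of the $\zeta$-plane and the sphere. By assumption 3, we can choose $p_1$ so that the minimum is zero for every $y\in Y_2$.

*Adjusting the parameters.* In each region we now have regular constraints and one further equation $F=0$, all smooth in $(\nu,p_1,h)$. At $\nu=0$ and the chosen $(p_1,h)$, the functions $F$ are nonnegative, with one nondegenerate zero for each $y\in Y$ and no other zeros.

For nearby parameters, each zero continues as the unique minimizer of $F$ in a fixed neighborhood, with a smooth minimum value $\mu_y(\nu,p_1,h)$. Outside these neighborhoods, $F$ stays positive on the bounded sets that contain all solutions.

At the base parameters, the derivative of $\mu_y$ in the direction $(\dot p_1,\dot h)$ is $-\dot h(y)$ for $y\in Y_1$. For $y\in Y_2$, its derivative in the direction $(\dot p_1,0)$ is $\dot p_1(y)$. By assumption 3, the Jacobian of $(\mu_y)_{y\in Y}$ with respect to $(p_1,h)$ is onto. The implicit function theorem therefore gives, for every small $\nu>0$, parameters at which all the $\mu_y$ vanish.

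For these parameters, (3) has exactly $|Y|$ projective solutions, and they tend to the vectors $\mathbf b(y)$, $y\in Y$. The limiting vectors form a Vandermonde matrix, which has full Kruskal rank. Their outer products are independent because $V_{N-1}$ interpolates on $Y$. Both properties persist for small $\nu$. □

### 4.3. Choosing the curve

**Proof of sufficiency in Theorem 1.** It is enough to satisfy the hypotheses of Proposition 1 with $|Y|=N^2-4$. Set

$$k_1=\Big\lfloor\frac n2\Big\rfloor,\quad k_2=\Big\lfloor\frac{n-1}2\Big\rfloor,\quad \gamma=2\Big\lfloor\frac{N-1}4\Big\rfloor,\quad s=N-\gamma,\quad \rho=N^2-4-s^2 .$$

For $N\ge17$ we have $\gamma\ge8$. The number $\rho=2N\gamma-\gamma^2-4$ is even, and

$$2\gamma+1\le N,\qquad s\le n-1,\qquad \rho\le4k_1\gamma,\qquad s^2\le2k_1k_2 .\tag{6}$$

The third inequality follows from $4k_1\ge2N-6$. For the fourth, $(k_1,k_2,s)$ is one of

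$$(\gamma-1,\gamma-1,\gamma+1),\quad(\gamma,\gamma-1,\gamma+2),\quad(\gamma,\gamma,\gamma+3),\quad(\gamma+1,\gamma,\gamma+4).$$

In each case the inequality holds at $\gamma=8$, and $k_1k_2/s^2$ increases with $\gamma$. We will arrange $|Y_1|=\rho$ and $|Y_2|=s^2$.

*Step 1: a curve with many isolated points.* Write $\tau=|z|^2$. For small $\kappa>0$, the polynomial $(\tau-1)^2(1+\kappa\tau)^{n-2}$ has a negative linear coefficient, and its other $n$ coefficients are positive. It is therefore admissible. For small $\xi>0$, put

$$q=(\tau-1)(1+\kappa\tau)^{k_1-1}-\xi\,\mathrm{Re}\,z^{k_1},\qquad u=(1+\kappa\tau)^{n-2k_1}.$$

Then $q^2u$ is still admissible. On every circle $\tau=\text{const}$ sufficiently close to the unit circle, $q$ has exactly $2k_1$ zeros, all simple. Choose levels

$$\alpha_1<\dots<\alpha_\gamma<\tau_0<\tau_1<\sigma_1<\dots<\sigma_{k_2}$$

in this range. For small $\omega>0$, define the admissible polynomial

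$$p=q^2u+c^2\ell,\qquad c=\prod_{i=1}^{k_2}(\tau-\sigma_i),\qquad \ell=\omega(\tau-\tau_0).\tag{7}$$

In $\tau>\tau_0$, the zeros of $p$ are the $2k_1k_2$ points $q=c=0$, and they are nondegenerate minima. The zeros on $\tau=\tau_0$ are regular. In $\tau<\tau_0$, the zeros form the level set $q^2u/(c^2(\tau_0-\tau))=\omega$, and we choose $\omega$ to be a regular value.

Thus the zeros in $\tau\le\tau_0$ form a compact regular curve $O$. On each circle $\tau=\alpha_i$, every zero of $q$ splits into two simple zeros of $p$ when $\omega$ is small. Hence $g_0=\prod_i(\tau-\alpha_i)\in V_\gamma$ has at least $4k_1\gamma$ simple zeros on $O$.

All later perturbations of $p$ will be small enough to preserve admissibility, the regularity of $O$, and these simple zeros. They will also keep $O$ inside the circle $\tau=\tau_1$ and the isolated zeros outside it.

*Step 2: irreducibility.* Perturb $(q,c,u,\ell)$ to a generic real element of $V_{k_1}\times V_{k_2}\times V_{n-2k_1}\times V_{n-2k_2}$. The complex curves $q=0$ and $c=0$ then meet transversally in $2k_1k_2$ points, all of them real.

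These points are the base locus of the linear system $q^2V_{n-2k_1}+c^2V_{n-2k_2}$. The image of this system has dimension two because $n-2k_2\ge1$. By Bertini's theorems, the complex curve defined by $p=q^2u+c^2\ell$ is irreducible and smooth away from the base points. At each base point $u$ and $\ell$ are positive, so the point is a node and a nondegenerate real minimum.

*Step 3: positioning the nodes.* On $\mathbb P^1\times\mathbb P^1$, we have $H^1(\mathcal O(k,k))=0$ for all $k$, and $H^2(\mathcal O(k,k))=0$ for $k\ge-1$. The Koszul resolution of $(q,c)$ therefore shows that $V_n$ interpolates on the nodes. Consequently, the critical values near the nodes can be varied independently by perturbing $p$.

Keep $s^2$ of these values zero and make the others slightly positive. The resulting complex curve $C$ is irreducible and has exactly $s^2$ nodes. These nodes form the set $Y_2$ of isolated real zeros.

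We also want $V_{s-1}$, which has dimension $s^2$, to interpolate on $Y_2$. This is a Zariski open condition on the variety $\mathcal S$ of irreducible nodal curves of bidegree $(n,n)$ with $s^2$ nodes.

To see that the condition can be met, take $n$ lines from each ruling of $\mathbb P^1\times\mathbb P^1$. The space $V_n$ interpolates on their grid of nodes, so we may retain an $s\times s$ subgrid and smooth the other nodes. Since $s\le n-1$, the smoothed nodes connect all the lines, and the new curve is irreducible. Its nodes are close to a product grid, on which $V_{s-1}$ interpolates.

By Fact 1, the condition holds on a dense open subset of $\mathcal S$. The independence of the critical values shows that $C$ is a smooth real point of $\mathcal S$, so the nearby real points are Zariski dense. After one more small real perturbation, $V_{s-1}$ interpolates on $Y_2$. So does the larger space $V_n$.

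*Step 4: the points on $O$.* Add a small generic linear function of $\mathrm{Re}\,z$ and $\mathrm{Im}\,z$ to $g_0$, so that its restriction to $O$ is a Morse function with distinct critical values. Then add a constant that increases from zero. The number of zeros on $O$ starts at $\rho$ or more by (6), changes by two across each critical value, and ends at zero. Since $\rho$ is even, we obtain a real $g\in V_\gamma$ with exactly $\rho$ zeros on $O$, all simple.

Perturb $g$ to be generic, so that in particular it has no zero in $Y_2$. Let $Y_1$ be its zero set on $O$. By the Koszul resolution of $(g,p)$, the elements of $V_{N-1}$ that vanish on the whole complex intersection $g=p=0$ form the space

$$gV_{s-1}\oplus pV_1.\tag{8}$$

This intersection therefore imposes $N^2-s^2-4=\rho$ conditions. Apply Fact 2 to $C$, embedded by $V_\gamma$. It shows that the $\rho$ points of $Y_1$ already impose all these conditions.

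An element $gf+pf'$ of (8) that also vanishes on $Y_2$ has $f=0$, by Step 3. The elements of $V_{N-1}$ vanishing on $Y=Y_1\cup Y_2$ thus form a space of dimension four. As $|Y|=N^2-4$, the space $V_{N-1}$ interpolates on $Y$.

Finally, $h=(\tau-\tau_1)g^2$ lies in $V_N$ by (6), and it satisfies assumptions 1 and 2 of Proposition 1. □

## 5. Identifying every set of directions

For Theorem 2 we leave the equations of Lemma 1 unperturbed. We choose their solution curve so that any $2L+1$ of its points have independent outer products.

### 5.1. Interpolation at a double point

Let $\mathfrak m$ be the ideal generated by $z$ and $\bar z$ in $\mathbb C[z,\bar z]$.

**Lemma 2.** *For $N\ge4$ and generic $p\in V_n\cap\mathfrak m^2$,*

$$V_{N-1}+(p)+\mathfrak m^{L+1}=\mathbb C[z,\bar z].\tag{9}$$

The proof is given in Appendix C.

### 5.2. The array manifold

**Proof of sufficiency in Theorem 2.** Choose a real $p\in V_n\cap\mathfrak m^2$ that satisfies (9) and is close to $|z|^2+\dots+|z|^{2n}$. Then $p\ge|z|^2/2$ everywhere. For every $\delta>0$, the polynomial $p-\delta^2$ is admissible: its matrix has a negative first diagonal entry and is positive definite on the remaining coordinates.

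The analytic Morse lemma gives a local real-analytic change of variable $z=\varphi(\zeta)$ with $p=|\zeta|^2$. We may take the derivative of $\varphi$ at $0$ close to the identity. For small $\delta$, the zero set of $p-\delta^2$ is exactly the curve $\varphi(\delta e^{j\theta})$.

For $f\in V_{N-1}$, expand $f\circ\varphi=\sum f_{il}\zeta^i\bar\zeta^l$. By (9), the $2L+1$ coefficients $f_{00},f_{k0},f_{0k}$, $1\le k\le L$, can be prescribed arbitrarily. The restriction of $f$ to the curve extends holomorphically in $w=e^{j\theta}$ to the annulus $1/2\le|w|\le2$, as

$$\sum_{i,l}f_{il}\,\delta^{i+l}w^{i-l}.$$

For $k\ge0$, the Laurent coefficients of $w^k$ and $w^{-k}$ are $\delta^k(f_{k0}+O(\delta^2))$ and $\delta^k(f_{0k}+O(\delta^2))$.

It follows that, for each $|k|\le L$, we can choose $f$, bounded as $\delta\to0$, whose Laurent terms of orders $-L,\dots,L$ reduce to $\delta^{|k|}w^k$. The remaining terms sum to $O(\delta^{L+1})$ on the annulus. Dividing by $\delta^{|k|}$ gives restrictions $F_{k,\delta}$ of elements of $V_{N-1}$ such that

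$$F_{k,\delta}(w)\to w^k\quad\text{uniformly on the annulus},\qquad |k|\le L .$$

For small $\delta$, no nontrivial combination of the $F_{k,\delta}$ has $2L+1$ distinct zeros on the unit circle. Otherwise, normalized combinations would converge along a subsequence to a nonzero Laurent polynomial with exponents in $[-L,L]$. Such a polynomial has at most $2L$ zeros in the annulus, counted with multiplicity, which contradicts Hurwitz's theorem.

Hence $V_{N-1}$ interpolates on any $2L+1$ points of the curve. Now take any $K\le2L$ distinct points on it. By Lemma 1, a nonzero solution of (2) is a multiple of $\mathbf b(z)$ for some $z$ on the curve. By the independence just proved, $z$ is one of the chosen points.

Finally, put $z(\theta)=\varphi(\delta e^{j\theta})/\delta$. This rescaling multiplies $\mathbf b$ by an invertible diagonal matrix, so identifiability is preserved. If $p$ is close enough to $|z|^2+\dots+|z|^{2n}$ and $\delta$ is small enough, then $|z(\theta)-e^{j\theta}|<\eta$. □

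## 6. An example with four sensors

For $N=4$, the guarantee of [1] covers six sources and the generic bound [3] covers nine. Consider

$$\mathbf a(\theta)=\mathbf b\big(e^{j\theta}+\tfrac12e^{-j\theta}\big).$$

The generators lie on the ellipse $\tfrac54|z|^2-\tfrac12(z^2+\bar z^2)-\tfrac9{16}=0$. Its coefficient matrix is nonsingular with one negative eigenvalue. By Lemma 1, the only possible solutions of (2), up to scaling, are the vectors $\mathbf a(\theta)$ and $[0,0,0,1]^T$.

On the ellipse, the two extreme Fourier coefficients of $z^i\bar z^l$ are $2^{-l}$ and $2^{-i}$. Hence the monomials of $V_3$ other than $|z|^6$ span the trigonometric polynomials of degree at most five. These interpolate at any eleven directions. Therefore no nontrivial combination of eleven outer products vanishes outside its last diagonal entry, which excludes $[0,0,0,1]^T$. It also follows that **any ten distinct directions are identifiable**.

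The remaining monomial $|z|^6$ adds $\cos6\theta$ to the span. The function $\cos6\theta-\cos5\theta$ vanishes exactly at $\theta=2\pi k/11$, $k=0,\dots,10$. So **these eleven directions are identifiable** as well. Appendix A shows that no matrix with four rows and twelve columns is identifiable.

## 7. Conclusion

For exact data and complex mixing, we have determined two limits of the KR subspace criterion. The largest identifiable number of sources is $N^2-4$ when $N\ge17$. The largest number that can be guaranteed for all directions on a closed analytic array manifold is $2\lfloor(N^2-5)/2\rfloor$ when $N\ge4$.

Some restriction on $N$ is needed in the first result, since the maximum for $N=4$ is $11$. For $5\le N\le16$, our theorems place the maximum between $2\lfloor(N^2-5)/2\rfloor$ and $N^2-4$. The constructions use small perturbations, and we make no claim about their conditioning under noise.

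## Appendix A. Proof of necessity in Theorem 1

For a real space $W$ of Hermitian matrices, let $Z(W)\subset\mathbb{CP}^{N-1}$ be the common zero set of the forms $\mathbf x^H\mathbf Q\mathbf x$, $\mathbf Q\in W$. Let $W(\mathbf A)$ consist of the Hermitian matrices whose forms vanish on all columns of $\mathbf A$. Then $Z(W(\mathbf A))$ is the projective solution set of (2).

Since columns may be deleted, it suffices to exclude $K=N^2-3$. Suppose that such an $\mathbf A$ is identifiable, so that $\dim W(\mathbf A)=3$. Surround its columns by disjoint small projective balls. For $\mathbf A'$ near $\mathbf A$, the set $Z(W(\mathbf A'))$ lies in these balls and meets each of them. It therefore has at least $K$ connected components.

We can choose $\mathbf A'$ so that the complexification $W_{\mathbb C}$ of $W(\mathbf A')$ is a generic three-dimensional matrix space. Indeed, a general codimension-three linear section of the Segre variety spans that linear space. Thus the rational map

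$$(\mathbf x_k,\mathbf y_k)_{k\le K}\ \mapsto\ \{\mathbf Q:\ \mathbf y_k^T\mathbf Q\mathbf x_k=0\text{ for all }k\}$$

is dominant. Moreover, every nonempty open subset of the locus $\mathbf y_k=\mathbf x_k^*$ is Zariski dense in its domain.

For this choice,

$$X=\{(\mathbf x,\mathbf y)\in\mathbb P^{N-1}\times\mathbb P^{N-1}:\ \mathbf y^T\mathbf Q\mathbf x=0\text{ for all }\mathbf Q\in W_{\mathbb C}\}$$

is smooth, of odd complex dimension $2N-5$. The curve $\det\mathbf Q=0$ in $\mathbb P(W_{\mathbb C})$ is also smooth, has Euler characteristic $3N-N^2$, and consists of matrices of corank one.

We compute in two ways the Euler characteristic of the set of projective triples $(\mathbf x,\mathbf y,\mathbf Q)$ with $\mathbf y^T\mathbf Q\mathbf x=0$. Projection to $(\mathbf x,\mathbf y)$ gives $2N^2+\chi(X)$. Projection to $(\mathbf x,\mathbf Q)$ gives $3N(N-1)+3N-N^2=2N^2$. Hence $\chi(X)=0$.

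By the Lefschetz hyperplane theorem and Poincaré duality, the mod 2 cohomology of $X$ outside the middle degree lies in even degrees. Its total dimension is $2(1+\dots+(N-2))=(N-1)(N-2)$. Since $\chi(X)=0$, the total mod 2 Betti number of $X$ is $2(N-1)(N-2)$.

The set $Z(W(\mathbf A'))$ is the fixed locus of the involution $(\mathbf x,\mathbf y)\mapsto(\mathbf y^*,\mathbf x^*)$ on $X$. By the Smith–Thom inequality [14], its total mod 2 Betti number is at most that of $X$. Each component is a closed manifold of positive dimension and contributes at least two. Therefore

$$N^2-3=K\le(N-1)(N-2),$$

which is false for $N\ge3$. □

For $N=4$ and $K=12$, the same perturbation with four forms gives a smooth intersection of four divisors of bidegree $(1,1)$ in $\mathbb P^3\times\mathbb P^3$. This is a K3 surface with at least twelve real components. A real K3 surface has at most ten [14], which proves the last claim of Section 6.

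## Appendix B. Proof of necessity in Theorem 2

Suppose that every set of $K=N^2-5$ distinct directions is identifiable. We show that $N$ is odd and that no set of $K+1$ directions is identifiable. Since columns may be deleted, this proves necessity.

Let $\Gamma$ be the projective curve traced by $\mathbf a$. Any $K+1$ of its points have independent outer products. As $K+1>(N-1)^2$, the curve lies in no hyperplane. By analyticity, it meets each hyperplane in finitely many points.

Let $W$ be the space of Hermitian matrices whose forms vanish on $\Gamma$, and put $c=\dim W$. The outer products of the points of $\Gamma$ span $W^\perp$. We assume $c\le3$ and derive a contradiction. Write $W_{\mathbf x}=\{\mathbf Q\in W:\mathbf Q\mathbf x=\mathbf 0\}$.

*Step 1. A smooth manifold in $Z(W)$ through a point $\mathbf x\in\Gamma$ has dimension $d\le5-c$.*

The outer products of the manifold form a cone of dimension $d+1$ in $W^\perp$. If $d\ge6-c$, then at most $N^2-7$ points of $\Gamma$ complete its tangent space at $\mathbf x\mathbf x^H$ to $W^\perp$. Include them and $\mathbf x$ among $K$ distinct points. The span of the $K$ outer products meets the cone transversally at $\mathbf x\mathbf x^H$, in dimension $d+c-4\ge2$. This contradicts identifiability.

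In particular, $W_{\mathbf x}\ne0$ for all $\mathbf x\in\Gamma$. Otherwise $Z(W)$ would be smooth at $\mathbf x$, of dimension $2N-2-c\ge6-c$.

*Step 2. If $W'\subseteq W$ has dimension at most two, only finitely many $\mathbf x\in\Gamma$ satisfy $W_{\mathbf x}\cap W'\ne0$.*

In dimension one this follows from the hyperplane property. In dimension two, suppose there are infinitely many such points. Choose one of them, $\mathbf v$, with $W'\mathbf v\ne0$, and a nonzero $\mathbf Q\in W_{\mathbf v}\cap W'$. All but finitely many of the points $\mathbf x$ have $\mathbf Q\mathbf x\ne\mathbf 0$. For these, $W'$ is spanned by $\mathbf Q$ and an element of $W_{\mathbf x}$, so $\mathbf v^HW'\mathbf x=0$. This places infinitely many points of $\Gamma$ in a hyperplane, a contradiction.

It follows that $c=3$. Let $\Gamma_0=\{\mathbf v\in\Gamma:W\mathbf v\ne0\}$, which omits only finitely many points. If $\dim W_{\mathbf v}=2$ for some $\mathbf v\in\Gamma_0$, then $W=W_{\mathbf v}+W_{\mathbf x}$ for all but finitely many $\mathbf x$. This gives $\mathbf v^HW\mathbf x=0$ and the same contradiction. Hence $W_{\mathbf v}$ is a line $\mathbb R\mathbf Q_{\mathbf v}$ for every $\mathbf v\in\Gamma_0$.

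*Step 3. For $\mathbf v\in\Gamma_0$, the matrix $\mathbf Q_{\mathbf v}$ has rank two, and its range is the complex span of $W\mathbf v$.*

Complete $\mathbf Q_{\mathbf v}$ to a basis of $W$ by $\mathbf Q_1,\mathbf Q_2$, and put $\mathbf u_i=\mathbf Q_i\mathbf v$. These two vectors are independent over $\mathbb R$. If $\mathbf x\in\Gamma$ and $\mathbf Q_{\mathbf v}\mathbf x\ne\mathbf 0$, a nonzero element of $W_{\mathbf x}$ yields a nontrivial real relation between $\mathbf u_1^H\mathbf x$ and $\mathbf u_2^H\mathbf x$. So the form of

$$\mathbf B=j(\mathbf u_1\mathbf u_2^H-\mathbf u_2\mathbf u_1^H)$$

vanishes at $\mathbf x$. By continuity, $\mathbf B\in W$.

If $\mathbf u_1$ and $\mathbf u_2$ were dependent over $\mathbb C$, then $\mathbf B$ would have rank one and $\Gamma$ would lie in a hyperplane. Thus $\mathbf B$ has rank two. Since $\mathbf u_i^H\mathbf v=0$, we have $\mathbf B\mathbf v=\mathbf 0$, so $\mathbf Q_{\mathbf v}$ is a multiple of $\mathbf B$.

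*Step 4. The contradiction.*

Choose $\mathbf v,\mathbf v'\in\Gamma_0$ with $\mathbf Q_{\mathbf v}$ and $\mathbf Q_{\mathbf v'}$ independent. By Step 3, both ranges contain the nonzero vector $\mathbf Q_{\mathbf v}\mathbf v'$. They therefore lie in a common three-dimensional space $E$.

By Step 2, some $\mathbf x\in\Gamma_0$ makes $\mathbf Q_{\mathbf v},\mathbf Q_{\mathbf v'},\mathbf Q_{\mathbf x}$ a basis of $W$. Then $W\mathbf x\subset E$, so the range of $\mathbf Q_{\mathbf x}$ also lies in $E$. Membership in $Z(W)$ thus depends only on the orthogonal projection onto $E$.

The projection of $\Gamma$ to $\mathbb P(E)$ is nonconstant, since $\Gamma$ lies in no hyperplane. It therefore contains a smooth arc. The preimage of this arc is a manifold in $Z(W)$ that meets $\Gamma$ and has dimension $1+2(N-3)\ge3$. This contradicts Step 1.

We conclude that $c\ge4$, so $\dim W^\perp\le K+1$. The outer products of any $K+1$ distinct directions then form a basis of $W^\perp$. Every point of $\Gamma$ solves (2) for such a set, so the set is not identifiable.

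Finally, the determinant of these $K+1$ outer products never vanishes. Move the ordered angles $(\theta_0,\dots,\theta_K)$ linearly to $(\theta_1,\dots,\theta_K,\theta_0+2\pi)$. They stay distinct, while the determinant is multiplied by $(-1)^K$. Hence $K$ is even and $N$ is odd. □

## Appendix C. Proof of Lemma 2

Write $x,y$ for $z,\bar z$. Condition (9) is a full-rank condition modulo $\mathfrak m^{L+1}$, so it is Zariski open in $p$. One complex example therefore suffices. We take

$$p_\varepsilon=p_0-\varepsilon r,\qquad p_0=y^2-x^n,\qquad r\in V_n\cap\mathfrak m^3 .$$

The quadratic part of $p_\varepsilon$ is monic of degree two in $y$. Hence the quotient $R_\varepsilon=\mathbb C[x,y]/((p_\varepsilon)+\mathfrak m^{L+1})$ has the basis $x^k$ $(k\le L)$, $x^ky$ $(k\le L-1)$. Coordinates in this basis depend continuously on $\varepsilon$.

In $R_0$, the monomials of $V_{n+1}$ yield the basis elements

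$$x^k\ \ \big(k\le n+1+n\lfloor (n+1)/2\rfloor\big),\qquad x^ky\ \ \big(k\le n+1+n\lfloor n/2\rfloor\big).$$

Call the other basis elements *missing*. For $n=2$ none is missing, so assume $n\ge3$.

Let $\mathcal H=\{x^iy^l: i\in\{0,1\},\ 2\le l\le n-1\}$. For $f\in\mathcal H$ we have $p_0f\in V_{n+1}$, and $\varepsilon^{-1}p_0f=rf$ in $R_\varepsilon$. It suffices to choose $r$ so that the products $rf$ span $R_0$ modulo the nonmissing basis elements. By continuity, $V_{n+1}$ then maps onto $R_\varepsilon$ for small $\varepsilon\ne0$.

Give $x^iy^l$ the weight $2i+nl$. Reduction modulo $p_0$ preserves the weight and the parity of $l$.

*Odd $n$.* Distinct basis elements have distinct weights. The missing elements have the odd weights from $n^2+2n+4$ to $n^2+5n-3$, and the even weights from $n^2+3n+4$ to $n^2+4n-1$. There are $2n-4=|\mathcal H|$ of them.

List their weights as $g_1<g_2<\cdots$, and the weights of $\mathcal H$ as $h_1<h_2<\cdots$. The first list starts at $n^2+2n+4$ and has steps at most two. The second starts at $2n$, has steps at least two, and does not exceed $n^2-n+2$. Hence

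$$3n+2\le g_a-h_a\le n^2+4\quad\text{for all }a.\tag{10}$$

Every integer $w$ in this interval is the weight of a monomial $\mu_w\in V_n$. Since $w>2n$, this monomial lies in $\mathfrak m^3$. Put $r=\sum_wc_w\mu_w$, with $c_w=0$ outside the interval. The coefficients of the products $rf$ on the missing elements form the matrix $[c_{g_a-h_b}]_{a,b}$.

Regard the determinant of this matrix as a polynomial in the $c_w$. By (10), its diagonal term is a nonzero monomial. No other permutation $\pi$ gives the same monomial, because $\sum_a(g_a-h_{\pi(a)})^2$ is minimized only by the identity. The determinant is therefore nonzero for generic $c_w$.

*Even $n$.* The missing powers of $x$ have the $n-2$ even weights from $n^2+2n+4$ to $n^2+4n-2$. Match them with the $n-2$ elements of $\mathcal H$ that have even $l$. The bounds (10) hold as before, and each even weight in that interval is attained by a monomial of $V_n$ that is even in $y$.

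The same determinant argument gives an $r$, even in $y$, for which these products supply all the missing powers of $x$. Multiplying them by $y$ gives products $rf$ with $f\in\mathcal H$ that supply all the missing elements $x^ky$. □
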